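# Sensitivity of Variances in Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the probabilities stored in a belief network are uncertain, an inferred probability has a variance. That variance is computed from a description of the uncertainty which is itself rough, usually an equivalent sample size or two moments. This paper determines how accurate the description must be. Suppose that $n$ stored probabilities have beta distributions with mean $m$ and equivalent sample size $N$, and that $K=Nm(1-m)\ge2$. It is shown that multiplying $N$ by $1+\gamma$, where $0<\gamma\le1$, changes the variance by at most the order of $\min\{\gamma n/K,\ \gamma\sqrt{n/K},\ 1\}$, whatever the network and the evidence, and that this order is attained. For $m=1/2$, raising $N$ by one is therefore negligible in every network exactly when $n$ is small compared with $N^3$. Well beyond that size, it can take a variance from nearly $1/4$ to nearly $0$. Furthermore, if the stored probabilities are known to within $\pm\sigma$, their first $j\ge2$ moments approximately determine the variance exactly when $n$ is small compared with $\sigma^{-2j}$. Trees with a bounded number of alternatives per node come arbitrarily close to both exponents.

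## 1 INTRODUCTION

The conditional probabilities stored in a belief network come from experts or from finite samples. It is customary to treat them as independent random variables, and to report the variance of an inferred probability along with its value. Neapolitan and Kenevan [1990] showed that the prior variances can be computed from the first and second moments of the stored probabilities. Neapolitan and Kenevan [1991] used the same moments to approximate the variances after nodes are instantiated, and Che et al. [1993] implemented this method. Van Allen et al. [2008] and Hooper et al. [2009] obtained approximations which are justified for a fixed network as the sample size grows. Recently Nakamura, Nishino, and Yasuda [2026] showed that the variance of a marginal probability can be computed in polynomial time when the treewidth is bounded.

All of this work takes the description of the uncertainty as given. However, an expert who can assess a probability only roughly will hardly know whether the assessment is worth 100 trials or 110, and still less what its third moment is. This raises a question which does not appear to have been studied. *How well must the uncertainty in the stored probabilities be known in order to know the variance in an inferred probability?*

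If $n$ stored distributions are slightly wrong, one can correct them one at a time and add up the effects. This is Lindeberg's method (see Chatterjee [2006]), and it gives a bound proportional to $n$. One might hope instead for a bound independent of $n$. The truth is shown here to lie in between. In Section 3 it is proved that the effects accumulate no faster than $\sqrt n$, for every network and all evidence. In Section 4 trees are constructed in which they do accumulate at this rate as evidence is propagated upward. The main theorem, in Section 5, obtains the exact order of the worst case for errors in the equivalent sample size and for ignorance of the higher moments. In particular, when the stored probabilities lie within $\pm\sigma$ of their means, two moments are adequate as long as $n\sigma^4$ is small. When $n\sigma^4$ is large, no method based on two moments can guarantee an error appreciably below $1/8$, which is the error of always answering $1/8$.

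Several of the tools come from other fields. The monotonicity in Lemma 1 is a form of the less noisy order of Körner and Marton [1977]. Makur and Polyanskiy [2018] characterized that order by $\chi^2$-divergences, and Gu, Roozbehani, and Polyanskiy [2020] applied it to trees. Lemma 2 is modeled on the $\sqrt n$ bound for the total influence of a monotone Boolean function (see O'Donnell [2014]), although no monotonicity is assumed here. Lemma 5 is a standard random coding argument (see Gallager [1968] and Verdú and Han [1994]). The idea of composing a small amplifier with itself, used in Theorem 3, goes back to Moore and Shannon [1956] and Valiant [1984]. Guruswami, Riazanov, and Ye [2020] used it with random linear maps to construct polar codes.

## 2 PRELIMINARY ASSUMPTIONS

The conditional distributions stored in the network are assumed to be mutually independent random variables, some of which may be certain. The set of all of them is denoted by $U$, and $p(\cdot)$ stands for $P(\cdot\mid U)$. We single out $n$ of these distributions, each belonging to a node with two alternatives. The $r$th is given by one number $\theta_r$, which has distribution $\mu_r$ and mean $m_r\in(0,1)$. A Dirichlet distribution on more alternatives fits this framework, since stick-breaking expresses it by independent beta variables.

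Let $W$ be the evidence, with $P(W)>0$, and let $F$ be any event. Write $q=p(F\mid W)$, and let $E_W$ denote expectation given $W$. The variance in the inferred probability is

$$V=E_W(q^2)-P(F\mid W)^2=\frac1{P(W)}\int\frac{p(F,W)^2}{p(W)}\,dP(U)-P(F\mid W)^2 .$$

This is the quantity defined by Neapolitan and Kenevan [1991], with the exact posterior distribution on $U$. It lies in $[0,1/4]$.

Both $p(F,W)$ and $p(W)$ are affine in each $\theta_r$. Hence replacing each $\mu_r$ by a distribution $\nu_r$ *with the same mean* changes no point probability. Only such replacements are considered. Under them, $V$ is affine in each $\mu_r$ separately. We write $V(\mu)$ and $V(\nu)$ for the variance before and after the replacement. For two distributions $\mu,\nu$ with a common mean, let

$$D_n(\mu,\nu)=\sup|V(\mu)-V(\nu)|,$$

where the supremum is over all networks, all $F$ and $W$, and all ways of changing at most $n$ stored probabilities from $\mu$ to $\nu$.

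For a distribution $\mu$ on $[0,1]$ with mean $m$, and for $0\le t\le1$, put

$$z=\frac{x-m}{m(1-m)},\qquad L_t(x)=1+(t-m)z,\qquad \chi_\mu(t)=\int\frac{z^2}{L_t}\,d\mu .$$

Note that $L_1=x/m$, $L_0=(1-x)/(1-m)$, and $L_t=tL_1+(1-t)L_0$. Let $\eta(\mu)=\sup_t\chi_\mu(t)$, which may be infinite.

It is convenient to attach to each $\theta_r$ a coin $\xi_r\in\{0,1\}$ with bias $\theta_r$. The node takes the value $\xi_r$ if its parents take the values to which $\theta_r$ refers. The network then depends on $\theta_r$ only through $\xi_r$, and Bayes' theorem gives the following property, which persists given $W$.

$(*)$ *Given $\xi_r$, the variable $\theta_r$ has distribution $L_{\xi_r}\,d\mu_r$ and is independent of all the other variables. The joint distribution of $\xi_r$ and those other variables depends on $\mu_r$ only through its mean.*

The letters $c$ and $C$ denote positive constants which may change from line to line. They are absolute unless otherwise stated.

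## 3 OBTAINING AN UPPER BOUND FOR THE CHANGE IN A VARIANCE

Let $U_{-r}$ consist of all members of $U$ except $\theta_r$. Define

$$t_r=P(\xi_r=1\mid W,U_{-r}),\qquad q_{r,i}=P(F\mid W,U_{-r},\xi_r=i),\qquad k_r=t_r(1-t_r)(q_{r,1}-q_{r,0}).$$

When $t_r$ is $0$ or $1$, all terms containing $k_r$ are taken to be zero. Let $V_r$ be the variance which results if $\theta_r$ is made certain at $m_r$.

**Lemma 1** *For each $r$,*

$$V=V_r+E_W\big(k_r^2\,\chi_{\mu_r}(t_r)\big). \tag{1}$$

*Consequently, if $\chi_{\nu_r}\ge\chi_{\mu_r}$ on $(0,1)$ for every $r$, then $V(\nu)\ge V(\mu)$.*

**Proof** Condition on $W$ and $U_{-r}$, and drop the subscript $r$. By $(*)$, $\theta$ has distribution $L_t\,d\mu$. The probability that $\xi=1$, given $\theta$ as well, is

$$\beta=\frac{tL_1}{L_t}=t+e,\qquad\text{where } e=\frac{t(1-t)z}{L_t}. \tag{2}$$

Since $q=q_0+\beta(q_1-q_0)$, the conditional variance of $q$ is $k^2\chi_\mu(t)$. The conditional mean of $q$ is $P(F\mid W,U_{-r})$, whose variance given $W$ is $V_r$. This proves (1).

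Neither $V_r$ nor the distribution of $(k_r,t_r)$ changes when $\mu_r$ is replaced by $\nu_r$. The second statement therefore follows by replacing the distributions one at a time. □

The next lemma is the reason that errors accumulate slowly. It bounds the total of the reductions obtained by removing each uncertainty separately.

**Lemma 2** *If $\sum_r\eta(\mu_r)\le\Lambda<\infty$, then*

$$\sum_r(V-V_r)\le\min\Big\{\frac{\Lambda}{16},\ \frac{\sqrt\Lambda}{6}\Big\}.$$

**Proof** The first bound follows from (1), since $|k_r|\le1/4$. For the second, define

$$\psi_r=-\frac{z}{L_1}\ \text{ if }\xi_r=1,\qquad \psi_r=\frac{z}{L_0}\ \text{ if }\xi_r=0,$$

where the functions are evaluated at $\theta_r$. Finiteness of $\eta(\mu_r)$ excludes atoms at $0$ and $1$. Given $W$ and all the coins, the $\psi_r$ are independent by $(*)$, with means $0$ and second moments $\chi_{\mu_r}(\xi_r)$. Thus $\Psi=\sum_r\psi_r$ satisfies $E_W(\Psi)=0$ and $E_W(\Psi^2)\le\Lambda$. The variable $Q=(1_F-q)^2$ lies in $[0,1]$, so the Cauchy–Schwarz inequality gives

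$$E_W(Q\Psi)\le\sqrt\Lambda/2. \tag{3}$$

Now fix $r$, condition on $W$ and $U_{-r}$, and use the notation of (2). Given also $\theta$ and $\xi=i$, the expected value of $Q$ is

$$q_i(1-q_i)+(q_1-q_0)^2(i-\beta)^2 .$$

The first term does not involve $\theta$, and so it contributes nothing when multiplied by $\psi$. The conditional expected value of $Q\psi$ is therefore

$$(q_1-q_0)^2\int z\,\big[(1-t)\beta^2-t(1-\beta)^2\big]\,d\mu .$$

The expression in brackets equals

$$t(1-t)(2t-1)+e\,\big[4t(1-t)+(1-2t)e\big].$$

The constant term contributes nothing because $\int z\,d\mu=0$. Since $-t\le e\le1-t$, we have $(1-2t)e\ge-t(1-t)$. Since also $ze\ge0$, the integral is at least

$$3t(1-t)\int ze\,d\mu=3t^2(1-t)^2\chi_\mu(t).$$

By (1), it follows that $E_W(Q\psi_r)\ge3(V-V_r)$. Summing over $r$ and using (3) completes the proof. □

**Theorem 1** *Suppose that for every $r$ and every $t\in(0,1)$,*

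$$(1+\gamma)^{-1}\chi_{\mu_r}(t)\le\chi_{\nu_r}(t)\le(1+\gamma)\chi_{\mu_r}(t),$$

*and that $\sum_r\max\{\eta(\mu_r),\eta(\nu_r)\}\le\Lambda<\infty$. Then, for every network and all $F$ and $W$,*

$$|V(\mu)-V(\nu)|\le\gamma\min\Big\{\frac\Lambda{16},\ \frac{\sqrt\Lambda}6\Big\}.$$

**Proof** Give $\theta_r$ the distribution $\mu_r^\lambda=(1-\lambda)\mu_r+\lambda\nu_r$, where $0\le\lambda\le1$. Since $V$ is affine in each distribution, (1) yields

$$\frac{dV}{d\lambda}=\sum_rE_W\Big(k_r^2\,\big(\chi_{\nu_r}(t_r)-\chi_{\mu_r}(t_r)\big)\Big),$$

where the expected values are computed under $\mu^\lambda$. By assumption,

$$|\chi_{\nu_r}-\chi_{\mu_r}|\le\gamma\min\{\chi_{\mu_r},\chi_{\nu_r}\}\le\gamma\chi_{\mu_r^\lambda}.$$

Hence $|dV/d\lambda|\le\gamma\sum_r(V-V_r)$. Apply Lemma 2 and integrate over $\lambda$. □

## 4 CONSTRUCTING NETWORKS WHICH ATTAIN THE BOUND

In this section $\mu$ and $\nu$ are fixed distributions with mean $m$. Every stored probability in the networks constructed either is certain or is changed from $\mu$ to $\nu$.

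### 4.1 SUBTREES AS SIGNALS

A *module* is a tree whose root $B$ has the alternatives $\pm1$, and in which some leaves are instantiated in such a way that $P(W\mid B=1)=P(W\mid B=-1)>0$. Give $B$ the uniform prior and let $y=2p(B=1\mid W)-1$. The distribution $\pi$ of $y$ given $W$ is called the *signal* of the module. It has mean $0$, and given $W$ and $B$ the distribution of $y$ is $(1+By)\,d\pi$. When the module is a subtree of a larger tree, its stored probabilities affect the inferred probabilities above it only through $y$.

For $-1<s<1$ put

$$\kappa_\pi(s)=\int\frac{y^2}{1+sy}\,d\pi .$$

If the prior of $B$ has mean $s$, its inferred mean is $(s+y)/(1+sy)$. The variance in the inferred probability of $B=1$ is then

$$V=\tfrac14(1-s^2)^2\,\kappa_\pi(s). \tag{4}$$

A module may also be drawn at random from finitely many trees, in which case its signal is the corresponding mixture.

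Each module has two signals, $\pi$ under $\mu$ and $\pi'$ under $\nu$. Its *strength* is $\kappa_\pi(0)$, which is at most $1$. It has *gap* $\gamma$ if $\kappa_{\pi'}\ge(1+\gamma)\kappa_\pi$ on $(-1,1)$. Since $\kappa_\pi$ is linear in $\pi$, a lower bound on $\kappa_{\pi'}(0)-\kappa_\pi(0)$ for a random module holds for at least one of its trees.

**Lemma 3** *Suppose that $\chi_\nu\ge(1+\gamma)\chi_\mu$ on an interval $[t_*-h,t_*+h]$, $h>0$, which is contained in $[m,1]$ or in $[0,m]$. Then there is a module with one uncertain probability, gap $\gamma$, and strength $h^2\chi_\mu(t_*)$.*

**Proof** Take a chain $B\to T\to X$ of nodes with two alternatives. Store

$$P(T=1\mid B=\pm1)=\lambda_\pm,\qquad P(X=1\mid T=1)=\theta,\qquad P(X=1\mid T=0)=m.$$

If the interval lies in $[m,1]$, instantiate $X=1$ and choose $\lambda_\pm$ so that $m+\lambda_\pm(1-m)=t_*\pm h$. Then $p(W\mid B=\pm1)=mL_{t_*\pm h}(\theta)$. If it lies in $[0,m]$, instantiate $X=0$ and let $m-\lambda_\pm m=t_*\pm h$. This gives the same formula with the factor $1-m$ in place of $m$.

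In either case $y=hz/L_{t_*}$, and given $W$ the distribution of $\theta$ is $L_{t_*}d\mu$. Therefore $\kappa_\pi(s)=h^2\chi_\mu(t_*+sh)$, and likewise for $\nu$. □

### 4.2 THE CASE OF TREES

Fix a module with gap $\gamma\in(0,1]$ and strength $v>0$, and put $\Lambda=nv$. We place $n$ independent copies of it, with roots $B_1,\dots,B_n$, below a new root $B$. Two arrangements are used.

- In the *repetition*, each $B_r$ is a child of $B$ and equals $B$.
- In the *code of dimension $d$*, we draw independently and uniformly a binary $n\times d$ matrix $G$, a vector $w\in\{0,1\}^n$, and a nonzero vector $a\in\{0,1\}^d$. The root has a child $M\in\{0,1\}^d$, which is uniform subject to $(-1)^{a\cdot M}=B$. The children of $M$ are $B_r=(-1)^{(GM+w)_r}$.

Each copy is kept with probability $\rho$ and is otherwise deleted. A deleted copy acts as $y_r=0$, so in effect each copy has signal $\rho\pi+(1-\rho)\delta_0$. The result is again a random module. Denote its function $\kappa(s)$ under $\mu$ by $g_s(\rho)$, and write $g=g_0$. Thus $g(\rho)=E(Y^2)$, where $Y$ is the conditional mean of a uniform $B$ given the arrangement and $y_1,\dots,y_n$. Clearly $g$ is a polynomial in $\rho$.

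**Lemma 4** *In either arrangement $g$ is nondecreasing. If $(1+\gamma)\rho\le1$, the signals $\Pi,\Pi'$ of the combined module satisfy, for all $s$,*

$$\kappa_{\Pi'}(s)-\kappa_\Pi(s)\ \ge\ g_s((1+\gamma)\rho)-g_s(\rho)\ \ge\ \tfrac18\big[g((1+\gamma)\rho)-g(\rho)\big].$$

**Proof** The variables $(1+y_r)/2$ and $(1+B_r)/2$ have property $(*)$, with mean $1/2$ and $\chi(t)=4\kappa(2t-1)$. The proof of Lemma 1 uses nothing else. By that lemma and (4), increasing the function $\kappa$ of every copy increases the function $\kappa$ of the combined module. Under $\nu$ each copy has the function $\rho\kappa_{\pi'}\ge(1+\gamma)\rho\kappa_\pi$. This proves the first inequality.

Raising $\rho$ amounts to observing more of the $y_r$. By Jensen's inequality, $E(\phi(Y))$ is therefore nondecreasing in $\rho$ for every convex $\phi$. This applies to $y^2$. It also applies to $y^2/(1+sy)-y^2/8$, whose second derivative is $2/(1+sy)^3-1/4\ge0$. The remaining claims follow. □

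We shall use the elementary inequalities, valid for $|y|\le1$,

$$\frac{y^2}2\le\frac12\sum_\pm(1\pm y)\ln(1\pm y)\le y^2,\qquad \frac12\sum_\pm(1\pm y)\ln^2(1\pm y)\le Cy^2 . \tag{5}$$

**Lemma 5** *Let $0\le\rho_0<\rho_2\le1$. There is a dimension $d\le n$ for which the code satisfies $g(\rho_0)\le\zeta$ and $g(\rho_2)\ge1-\zeta$, where*

$$\zeta=\frac{C(1+\Lambda)}{(\rho_2-\rho_0)^2\Lambda^2}.$$

**Proof** For $b\in\{0,1\}^d$, let $H(b)=\prod_r\big(1+(-1)^{(Gb+w)_r}y_r\big)$. Given the code and the $y_r$, the probability that $M=b$ is $H(b)/\sum_{b'}H(b')$. Let $S(\rho)$ be the expected value of this probability at the true value $b=M$. It is also the expected sum of the squares of these probabilities. Averaging over $a$ and applying Parseval's identity gives

$$g=\frac{2^dS-1}{2^d-1},\qquad\text{and hence}\qquad g\le S,\quad 1-g\le2(1-S).$$

Put $J=\log_2H(M)$. Because $w$ is uniform, $J$ is a sum of $n$ independent, identically distributed terms. By (5), its mean is $n\rho I$ for a number $I\in[v/2,1]$, and its variance is at most $C\Lambda$. Let

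$$\Gamma=n(\rho_2-\rho_0)I\ge(\rho_2-\rho_0)\Lambda/2.$$

We may assume $\Gamma\ge8$, since otherwise $\zeta\ge1$ for a suitable $C$. Take $d=\lceil n(\rho_0+\rho_2)I/2\rceil$. By Chebyshev's inequality, the event $J<d+\Gamma/4$ under $\rho_2$ and the event $J>d-\Gamma/4$ under $\rho_0$ each have probability at most $C\Lambda/\Gamma^2$.

For $b\ne M$, the vector $Gb+w$ is uniform and independent of $GM+w$ and the $y_r$. Thus $H(b)$ has conditional mean $1$, and Jensen's inequality gives

$$S(\rho_2)\ge E\Big(\frac{H(M)}{H(M)+2^d}\Big)\ge1-\frac{C\Lambda}{\Gamma^2}-2^{-\Gamma/4}.$$

Next let $Z=2^{-d}\sum_bH(b)$. Given the code, $Z$ is the density of $(y_1,\dots,y_n)$ relative to the product of the signals, and so $E(1/Z)\le1$. The conditional probability of the true value is $2^{J-d}/Z$. It is at most $1$, and hence at most its own square root. Therefore

$$S(\rho_0)\le\frac{C\Lambda}{\Gamma^2}+2^{-\Gamma/8}E(Z^{-1/2})\le\frac{C\Lambda}{\Gamma^2}+2^{-\Gamma/8}.$$

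Since $2^{-\Gamma/8}\le C/\Gamma^2$, the lemma follows. □

**Lemma 6** *From at most $n$ copies of the module one can build:*

*(a) a module with strength at least $c\min\{1,\Lambda\}$ such that, for all $s$,*

$$\kappa_{\Pi'}(s)-\kappa_\Pi(s)\ge c\min\{1,\ \gamma\Lambda,\ \gamma\sqrt\Lambda\};$$

*(b) a module such that $\kappa_{\Pi'}(0)-\kappa_\Pi(0)\ge1-C(1+\Lambda)/(\gamma\Lambda)^2$.*

*Each new node has at most $2^n$ alternatives. In (a) it has only two if $\Lambda\le2$.*

**Proof** For (b), apply Lemma 5 with $\rho_0=1/(1+\gamma)$ and $\rho_2=1$. Then apply the first inequality of Lemma 4 with $\rho=\rho_0$.

For (a), suppose that $0<\rho_1<1/2$ and $g(1/2)-g(\rho_1)\ge\Delta$. The sequence $\rho_1(1+\gamma)^i$ reaches or passes $1/2$, without exceeding $1$, in at most $1+2\gamma^{-1}\ln(1/(2\rho_1))$ steps. Some step therefore starts at a value $\rho\ge\rho_1$ with

$$g((1+\gamma)\rho)-g(\rho)\ge\frac{\Delta}{1+2\gamma^{-1}\ln(1/(2\rho_1))}. \tag{6}$$

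We use this $\rho$ and apply Lemma 4. The strength is at least $g(\rho_1)$. It remains to choose the arrangement and $\rho_1$. Let $C_1$ be a large constant and put $\Lambda_0=\max\{2,16C_1^2\}$. There are two cases.

**Case 1:** $\Lambda>\Lambda_0$. Use the code of Lemma 5 with $\rho_2=1/2$ and $\rho_0=1/2-C_1/\sqrt\Lambda\ge1/4$. If $C_1$ is large enough, then $\zeta\le1/4$. Choose $\rho_1$ between $\rho_0$ and $1/2$ with $g(\rho_1)=1/2$. We may take $\Delta=1/4$, and $\ln(1/(2\rho_1))\le4C_1/\sqrt\Lambda$. The right side of (6) is then at least $c\min\{1,\gamma\sqrt\Lambda\}$.

**Case 2:** $\Lambda\le\Lambda_0$. Use the repetition. We claim that

$$\frac{\rho\Lambda}{1+\rho\Lambda}\le g(\rho)\le2\rho\Lambda .$$

For the lower bound, $T=\sum_ry_r$ satisfies $E(YT)=E(BT)=\rho\Lambda$ and $E(T^2)\le\rho\Lambda+(\rho\Lambda)^2$, and the Cauchy–Schwarz inequality applies. For the upper bound, (5) shows that $g/2$ is at most the mutual information between $B$ and $(y_1,\dots,y_n)$. Since the $y_r$ are independent given $B$, this is at most the sum of the $n$ separate mutual informations. By (5), each of those is at most $\rho v$.

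Now take $\rho_1=1/(8+4\Lambda_0)$. Then $g(\rho_1)\ge c\Lambda$, and we may take $\Delta=\Lambda/(4+2\Lambda_0)$. The right side of (6) is at least $c\gamma\Lambda$. □

**Theorem 2** *Assume the conditions of Lemma 3, with $0<\gamma\le1$ and $v=h^2\chi_\mu(t_*)>0$. Then*

$$D_n(\mu,\nu)\ge c\min\{1,\ \gamma nv,\ \gamma\sqrt{nv}\}\qquad\text{and}\qquad D_n(\mu,\nu)\ge\frac14-\frac{C(1+nv)}{(\gamma nv)^2}.$$

*Each bound is achieved in a tree in which $F$ is an alternative of the root and only leaves are instantiated. Each is also achieved in a network of $O(n^2)$ nodes, all with two alternatives and at most two parents.*

**Proof** Apply Lemma 6 to the module of Lemma 3, and use (4) with $s=0$. For the last statement, only the code needs to be changed. Replace $M$ by $d\le n$ uniform roots with two alternatives, and compute $B$ and each $B_r$ from them by chains of exclusive-or nodes. The joint distribution of $B,B_1,\dots,B_n$ is unchanged. □

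### 4.3 THE CASE OF TREES WITH FEW ALTERNATIVES

By Theorem 2, a large multiple of $v^{-1}\gamma^{-2}$ uncertain probabilities produces a change of nearly $1/4$. The tree which achieves this has one node with very many alternatives. That node can be avoided at an arbitrarily small cost in the exponent.

**Theorem 3** *For every $\varepsilon>0$ there is a number $A$, depending only on $\varepsilon$, with the following property. Under the conditions of Theorem 2, there is a tree with at most $A$ alternatives per node and at most $Av^{-1}\gamma^{-2-\varepsilon}$ uncertain probabilities in which*

$$V(\nu)-V(\mu)\ge\tfrac14-\varepsilon .$$

**Proof** Take a module given by Lemma 6(a), and put above it a new root which agrees with the old one with probability $3/4$. This replaces $y$ by $y/2$, and hence $\kappa(s)$ by $\kappa(s/2)/4$. Since $\kappa(s/2)\le2$, a difference of at least $\delta$ between the two functions $\kappa$ becomes a gap $\delta/2$.

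Thus there is an absolute constant $c_1\in(0,1)$ for which the following operation is available. From $\ell$ copies of a module with gap $\gamma'\le1$ and strength at least $v'$, where $\ell v'\ge1$, we obtain a module with

$$\text{gap }\ c_1\min\{1,\gamma'\sqrt{\ell v'}\}\quad\text{and strength at least } c_1 .$$

First apply the operation to $\lceil1/v\rceil$ copies of the module of Lemma 3. Here $\Lambda\le2$, so all nodes have two alternatives, and the resulting gap is $c_1\gamma$.

Next fix $\ell\ge2$, depending only on $\varepsilon$, such that $c_1\sqrt{c_1\ell}\ge\ell^{1/(2+\varepsilon)}$. Apply the operation repeatedly with $\ell$ copies. By induction, after $i$ applications the gap is at least

$$c_1\min\{1,\ \gamma\,\ell^{\,i/(2+\varepsilon)}\}.$$

Stop at the first $i\ge0$ with $\ell^i\ge\gamma^{-2-\varepsilon}$. The gap and the strength are now both at least $c_1$.

Finally apply Lemma 6(b) with $\ell'$ copies, where $\ell'$ depends only on $\varepsilon$ and makes the error term at most $4\varepsilon$. By (4), one of the trees of the resulting module has the required property. It has at most $2^{\max\{\ell,\ell'\}}$ alternatives per node and at most $2\ell\ell'v^{-1}\gamma^{-2-\varepsilon}$ uncertain probabilities. □

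Theorem 3 applies to *any* two different distributions which have the same mean and are not point masses, after interchanging them if necessary. Indeed, the Taylor coefficients of $\chi_\mu$ at $m$ determine all the moments of $\mu$. Hence $\chi_\mu$ and $\chi_\nu$, which are continuous and positive on $(0,1)$, differ on some interval. Every error in the description of the uncertainty, however small, is therefore magnified to nearly $1/4$ in some tree.

## 5 DETERMINING HOW WELL THE UNCERTAINTY MUST BE KNOWN

The beta distribution with mean $m$ and equivalent sample size $N$ has density proportional to $x^{Nm-1}(1-x)^{N(1-m)-1}$. For fixed $m$, denote its function $\chi$ by $\chi_K$, where $K=Nm(1-m)$.

**Lemma 7** *If $1<K_1<K_2$, then on $[0,1]$*

$$\frac1{K_1+1/3}\le\chi_{K_1}\le\frac1{K_1-1},\qquad \frac{K_2-K_1}{K_1+1/3}\le\frac{\chi_{K_1}}{\chi_{K_2}}-1\le\frac{K_2-K_1}{K_1-1}.$$

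**Proof** Let $K>1$ and $\chi=\chi_K$. Integration by parts gives $N\,E((x-m)f(x))=E(x(1-x)f'(x))$ for smooth $f$. Take $f=z/L_t$ with $0<t<1$. Since $L_1=L_t+(1-t)z$ and $L_0=L_t-tz$, we obtain

$$K\chi=E\Big(\frac{L_0L_1}{L_t^2}\Big)=1+(1-2t)E\Big(\frac z{L_t}\Big)-t(1-t)E\Big(\frac{z^2}{L_t^2}\Big).$$

Now $E(z/L_t)=-(t-m)\chi$ and $E(z^2/L_t^2)=\chi+(t-m)\chi'$. With $R(t)=t(1-t)(t-m)$, it follows that

$$\frac1\chi=K+R'+R\,\frac{\chi'}{\chi}. \tag{7}$$

The function $\chi$ is continuous on $[0,1]$ by dominated convergence. From $E(1/x)=(N-1)/(Nm-1)$ and symmetry, we find $1/\chi(1)=K-(1-m)$ and $1/\chi(0)=K-m$. Thus $1/\chi=K+R'$ at both endpoints. By (7), the same equality holds at every interior extremum of $\chi$. Since $-1<R'\le1/3$, the first pair of inequalities follows.

At an interior extremum of $\chi_{K_1}/\chi_{K_2}$, the two logarithmic derivatives agree. At such a point, and also at the endpoints, we therefore have $1/\chi_{K_2}-1/\chi_{K_1}=K_2-K_1$. Equivalently,

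$$\chi_{K_1}/\chi_{K_2}-1=(K_2-K_1)\chi_{K_1}.$$

The second pair of inequalities now follows from the first. □

Below, $\asymp$ means that the ratio of the two sides lies between two positive constants.

**Theorem 4 (Main Theorem)**

*(a) Let $\mu$ and $\nu$ be beta distributions with mean $m$ and equivalent sample sizes $(1+\gamma)N$ and $N$, where $0<\gamma\le1$ and $K=Nm(1-m)\ge2$. Then, with absolute constants,*

$$D_n(\mu,\nu)\asymp\min\Big\{\frac{\gamma n}{K},\ \gamma\sqrt{\frac nK},\ 1\Big\},$$

*and $D_n(\mu,\nu)\to1/4$ whenever $\gamma^2n/K\to\infty$. Moreover, the upper bound*

$$\gamma\min\Big\{\frac n{4K},\ \frac12\sqrt{\frac nK}\Big\}$$

*holds even if the $n$ beta distributions differ, provided that each has $N_rm_r(1-m_r)\ge K$ and each $N_r$ is multiplied by a factor in $[1,1+\gamma]$.*

*(b) Fix $m\in(0,1)$ and an integer $j\ge2$. Let $D_{n,j}(\sigma)$ be the supremum of $D_n(\mu,\nu)$ over all $\mu,\nu$ which are supported in $[m-\sigma,m+\sigma]$, have mean $m$, and have the same first $j$ moments. For all sufficiently small $\sigma$ and all $n$, with constants depending only on $m$ and $j$,*

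$$D_{n,j}(\sigma)\asymp\min\{n\sigma^{j+1},\ \sqrt n\,\sigma^j,\ 1\},$$

*and $D_{n,j}(\sigma)\to1/4$ whenever $n\sigma^{2j}\to\infty$.*

**Proof** (a) By Lemma 7, each pair of functions $\chi$ has ratio between $1$ and $1+2\gamma$, and each $\eta$ is at most $2/K$. Theorem 1, with $2\gamma$ in place of $\gamma$ and $\Lambda=2n/K$, gives the upper bound.

For the lower bound, Lemma 7 gives $\chi_\nu\ge(1+\gamma/2)\chi_\mu$ and $\chi_\mu\ge1/(2K+1/3)$ throughout $[0,1]$. Use the longer of the intervals $[0,m]$ and $[m,1]$ in Theorem 2. Then $h\ge1/4$ and $v\ge1/(35K)$, and both remaining claims follow.

(b) Let $\tau=\sigma/(m(1-m))\le1/2$. On the supports, $|z|\le\tau$ and $1/2\le L_t\le3/2$. We have

$$\frac{z^2}{L_t}=\sum_{i=2}^{j}(m-t)^{i-2}z^i+(m-t)^{j-1}\frac{z^{j+1}}{L_t}. \tag{8}$$

Let $u$ be the common value of $E(z^2)$. By (8), $|\chi_\mu-\chi_\nu|\le4\tau^{j-1}u$, while both functions lie between $2u/3$ and $2\tau^2$. Theorem 1, with $\gamma=6\tau^{j-1}$ and $\Lambda=2n\tau^2$, gives the upper bound.

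For the lower bound, let $i$ be binomial with parameters $j+1$ and $1/2$, and put

$$x=m+\sigma\Big(\frac{2i}{j+1}-1\Big).$$

Consider the distributions of $x$ given that $i$ is even and given that $i$ is odd. The sum $\sum_i(-1)^i\binom{j+1}if(i)$ vanishes for polynomials $f$ of degree at most $j$, and has absolute value $(j+1)!$ for $f(i)=i^{j+1}$. The two distributions therefore share their first $j$ moments, with mean $m$ and variance $\sigma^2/(j+1)$. Their moments of order $j+1$ differ by a nonzero constant times $\sigma^{j+1}$.

By (8), the difference of their functions $\chi$ is a nonzero constant times $(m-t)^{j-1}\sigma^{j+1}$, plus $O(\sigma^{j+2})$. For small $\sigma$, on the interval $[(1+m)/2,\,1]$, this difference has a fixed sign and magnitude at least $c\sigma^{j+1}$. Both functions are of order $\sigma^2$. Name the two distributions so that $\chi_\nu>\chi_\mu$ on this interval. Theorem 2 then applies with $\gamma=c\sigma^{j-1}$ and $v\ge c\sigma^2$, and completes the proof. □

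Taking $m=1/2$ and $\gamma=1/N$ in part (a) gives the threshold $n\asymp N^3$ for raising the equivalent sample size by one. Taking $j=2$ in part (b) gives the threshold $n\asymp\sigma^{-4}$ for methods which use two moments. By Theorem 3, for every $\varepsilon>0$, trees with a bounded number of alternatives per node show a change of at least $1/4-\varepsilon$ with $O(N^{3+\varepsilon})$ and $O(\sigma^{-4-\varepsilon})$ uncertain probabilities, respectively. The effect in part (b) is due entirely to the evidence, since the prior variances are determined exactly by two moments.

## 6 FUTURE RESEARCH

Three questions remain open. First, the number of alternatives in Theorem 3 grows as $\varepsilon$ decreases. It should be determined how fast errors can accumulate in trees in which every node has two alternatives. Second, the main theorem gives the order of the worst case but not the best constants. Third, part (a) assumes $K\ge2$. For the uniform distribution $\eta$ is infinite, so Theorem 1 does not apply, and the exact order for such weak assessments has not been obtained here.
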